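\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Hs}{H_{\rm sel}}
\newcommand{\Hd}{H_{\rm det}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\eps}{\varepsilon}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{The Exact Cost of Dimension in Selecting\\ Local Models by Maximizing Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how strong the effect of a covariate must be in order to be found
when it is confined to an unknown rectangular window in a high dimensional covariate space.
Schafer and Doksum proposed choosing the window that maximizes a local $t$-statistic and
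argued that this overcomes the curse of dimensionality. Sharp theory for such searches has
been limited to a fixed dimension. We give it for dimensions growing at any rate, assuming
independent covariates and normal errors. If the window has probability $p\to0$ and may
restrict any of $d$ covariates, the squared efficacy needed to locate it is asymptotically
$2\log(1/p)+4d\log\log(1/p)$, and maximizing the $t$-statistic attains this bound. The
boundary for detecting the effect is different. It is $2\log(1/p)+4d\log\log\{1/(pd)\}$
when $pd\to0$, and it is of order $1/p$ otherwise. One adaptive test attains it by
supplementing the rectangles with tapered windows. When $pd\to\infty$, the ordinary multiple
regression $t$-test is asymptotically maximin against linear effects in an unknown subgroup.
All of the boundaries are also found for windows that restrict only $s$ of the $d$ covariates.
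\end{abstract}

\section{Introduction}

In this paper we ask what each additional covariate costs when a relationship between a
response $Y$ and a covariate of interest $U$ is sought inside an unknown window of the
covariate space. \citet{SD} fit a linear model in every rectangular window, compute the
$t$-statistic for the slope in $U$, and retain the windows where it is largest. They call
these windows \emph{features}. A nearly empty window has a large standard error, and on
this ground they argue that the method escapes the curse of dimensionality.

Their optimality result for the selected window concerns a fixed finite set of candidates,
so it does not measure the cost of the search. Three questions remain. How large is the
maximal $t$-statistic when there is no effect? When is the selected window related to the
true one? Can another procedure find weaker effects?

We answer these questions with exact constants. Let $\tau$ be the efficacy of the $t$-test
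on the true window. Suppose the window has probability at least $p$, where $p\to0$, and
may restrict any of $d$ further covariates. In a fixed dimension the critical strength for
problems of this kind is known to be $\tau^2=2\log(1/p)$; see Remark~\ref{remlit}. We
know of no sharp result in which $d$ grows. We show that, however $d$ grows, the threshold
for \emph{locating} the window is
\begin{equation}\label{introsel}
 \tau^2\sim 2\log\frac1p+4d\log\log\frac1p .
\end{equation}
Above this threshold the maximal $t$-statistic selects the right window. Below it no method
can guarantee any correlation with that window. Thus dimension is free up to order
$\log(1/p)/\log\log(1/p)$, and beyond that each covariate costs an iterated logarithm.

The threshold for \emph{detecting} the effect can be much lower. When $pd\to0$ it is
\begin{equation}\label{introdet}
 \tau^2\sim 2\log\frac1p+4d\log\log\frac1{pd},
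\end{equation}
and otherwise it is of order $1/p$. The difference arises because most rectangles trim a
little from each of many covariates. Such a rectangle can be exposed without any search, by
discounting the observations that have many extreme covariate values. Only the remaining
rectangles have to be examined one at a time.

Section~\ref{model} introduces the model, in which the window may be limited to $s$
unknown covariates, and counts the windows. Section~\ref{select} treats the maximal
$t$-statistic. Section~\ref{power} gives the adaptive test and the main result,
Theorem~\ref{thmdet}. Section~\ref{examples} lists special cases, and the longer proofs
are in the Appendix.

\section{Local Efficacy with Many Covariates}\label{model}

We observe $n$ independent copies of $(U,\bX,Y)$, where $(U,\bX)$ is uniform on
$[0,1]\times[0,1]^d$. Independent $X_l$ with other known continuous distributions reduce to
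this case by the probability integral transform. A \emph{window} is a product
$B=I_0\times I_1\times\cdots\times I_d$ of subintervals of $[0,1]$, and $|B|$ is its volume.
It \emph{restricts} $X_l$ if $I_l\ne[0,1]$. For $1\le s\le d$, let $\cB=\cB(p,s)$ be the
set of windows with $|B|\ge p$ that restrict at most $s$ of $X_1,\dots,X_d$.

\subsection{The Signal}

For an interval $I$ with midpoint $u_I$, put $\phi_I(u)=\sqrt{12}\,(u-u_I)/|I|$, and define
\[
 \psi_B=|B|^{-1/2}\phi_{I_0}(u)\,\mathbf 1_B(u,\bx),\qquad
 \rho(B,B')=E(\psi_B\psi_{B'}).
\]
Then $E\psi_B^2=1$, $E(\psi_B\mid\bX)=0$ and $\psi_B^2\le3/|B|$. The model is
\begin{equation}\label{mod}
 Y=\mu_0(\bX)+\sigma n^{-1/2}\tau\,\psi_B(U,\bX)+\sigma\xi ,
\end{equation}
where $\xi$ is standard normal and independent of $(U,\bX)$, and $\sigma$ is unknown. The
function $\mu_0$ is an unknown member of a known $k$-dimensional linear space $\cL$ that
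contains the constants. Taking $\cL$ to be the affine functions gives the local fits of
\citet{SD}.

We test $H_0\!:\tau=0$ against a given $\tau>0$ with unknown $B\in\cB$. The number $\tau$ is
the slope in $U$ divided by the asymptotic standard error of its least squares estimate on
$B$. It is therefore the efficacy available to someone who knows $B$.

\subsection{The Cost of the Search}

Put $L=\log(1/p)$ and
\[
 H(\lambda)=L+s\log(d/s)+2s\log\lambda .
\]
The three terms pay for the position of the window, for the choice of covariates, and for
$\lambda$ distinguishable positions of each of the $2s$ faces. Our two boundaries are
described by
\begin{equation}\label{HH}
 \Hs=H(L),\qquad \Hd=H(\Lambda),
\end{equation}
where
\[
 \Lambda=\min\Big\{L,\ \frac ds\,D\Big\},\qquad D=\max\Big\{3,\ \log\frac1{ps}\Big\}.
\]
Limits are taken as $n\to\infty$ and $p\to0$, and $d,s,k,\tau$ may depend on $n$. We assume
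throughout that, for some fixed $\eta>0$,
\begin{equation}\label{A}
 np\ge(k+\Hs)\,\Hs^{\eta}\,(\log n)^3,\qquad \tau^2=o(np).
\end{equation}
The first condition says that a window holds somewhat more observations than the cost of
describing it and the fit. The second says that the effect in (\ref{mod}) is uniformly small
compared with $\sigma$. Statements under (\ref{mod}) are uniform in $B\in\cB$, $\mu_0$ and
$\sigma$. The letters $c,C$ denote positive constants. They do not depend on the resolution
$r$ introduced next, although $O(\cdot)$ and $o(\cdot)$ terms may.

To count windows, take integers $r\ge10$ and $0\le s\le d$, and put $h=1/\{r(s+1)\}$. Give
the interval $[x,x+w]$ the label $(i,j)$, where
\[
 i=\lfloor h^{-1}\log(1/w)\rfloor,\qquad j=\lfloor xe^{ih}/h\rfloor .
\]
Since $x\le1-w\le(i+1)h$, there are at most $(i+2)e^{ih}$ values of $j$ for each $i$. Every
interval with this label contains $I^-$ and is contained in $I^+$, where
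\[
 I^-=e^{-ih}[jh+h,\ jh+e^{-h}],\qquad I^+=e^{-ih}[jh,\ jh+h+1].
\]
Here $|I^+|/|I^-|\le(1+h)/(1-2h)\le e^{4h}$.

A \emph{cell} is specified by $r$, $s$, a set $J$ of $s$ covariates, and labels $(i_l,j_l)$
for $l\in\{0\}\cup J$. It consists of the windows that have these labels and restrict no
$X_l$ outside $J$. Empty cells are discarded. The products of the intervals $I^\pm$ give
boxes with $B^-\subset B\subset B^+$ and $|B^+|\le e^{4/r}|B^-|$. For $B$ in the cell,
\begin{equation}\label{cellform}
 \psi_B=|B^-|^{-1/2}(\gamma_1\phi_{I_0^-}+\gamma_0)\mathbf 1_B,\qquad
 |\gamma_1-1|+|\gamma_0|\le C/r .
\end{equation}
Hence $E(\psi_B-\psi_{B^-})^2\le C/r$. Give the cell the weight
\[
 \pi=\frac1{r^2(s+1)^2\binom ds}\prod_{l\in\{0\}\cup J}
 \frac{e^{-i_lh}}{3(i_l+2)^2\log^2(i_l+2)} .
\]
Since $\sum_{i\ge2}1/(i\log^2i)<3$, the weights of all cells, over all $r$ and $s$, sum to
less than $1/3$. Let $F$ be the average of $\log(i_l+2)$ over $l\in\{0\}\cup J$. For fixed
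$r$, Jensen's inequality gives
\begin{equation}\label{code}
 \log\frac1\pi\le\log\frac1{|B|}+\log\binom ds+2(s+1)(F+\log F)+O(s+1),
\end{equation}
and also $F\le\log\{2+r\log(1/|B|)\}$. This proves the next lemma.

\begin{lem}\label{lemcell}
Fix $r$, and let $\lambda\to\infty$ with $\lambda\le L$. If a cell of a window in $\cB$ has
$F\le\log\lambda+O(1)$, then $\log(1/\pi)\le(1+o(1))H(\lambda)$. The condition always holds
for $\lambda=L$. In particular $\cB$ is covered by at most $\exp\{(1+o(1))\Hs\}$ cells of
resolution $r$.
\end{lem}

\section{Critical Values and Feature Selection}\label{select}

Let $t(B)$ be the $t$-statistic for the coefficient of $U$ in the least squares fit of $Y$
on $U$ and $\cL$, using only the observations in $B$. Undefined $t$-statistics are set to
zero. Put $M=\max_{B\in\cB}|t(B)|$, and let $\widehat B$ be a maximizer.

We first replace $t(B)$ by a linear statistic. Write $\bxi=(\xi_1,\dots,\xi_n)^T$ and
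\[
 v_B=n^{-1/2}\big(\psi_B(U_i,\bX_i)\big)_{i\le n},\qquad Z(B)=v_B^T\bxi .
\]

\begin{prop}\label{propexp}
Let $B_0\in\cB$ be the true window, with $\tau\ge0$.\\
(a) $\sup_{B,B'\in\cB}|v_B^Tv_{B'}-\rho(B,B')|=o_P(1)$.\\
(b) Let $0\le H'\le\Hs$. Suppose that, for each fixed $r$, a nonrandom family
$\cB'\subset\cB$ is covered by $\exp\{H'+o(\Hs)\}$ cells with parameters $r$ and $s$. Then
$\sup_{\cB'}|Z(B)|\le\sqrt{2H'}+o_P(\sqrt{\Hs})$.\\
(c) Uniformly in $B\in\cB$,
\[
 t(B)=\tau\rho(B,B_0)+Z(B)+o_P\big(\tau+\sqrt{\Hs}\big).
\]
\end{prop}

The true window thus competes with noise of size at most $\sqrt{2\Hs}$. The next result
shows that the noise does reach this size and that no other selection rule avoids it.

\begin{thm}\label{thmsel}
Fix $0<\delta<1$.\\
(a) Under $H_0$, $M^2/(2\Hs)\to1$ in probability.\\
(b) If $\tau^2\ge(2+\delta)\Hs$, then the test based on $M$ has power tending to one at every
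fixed level, and
\[
 |\rho(\widehat B,B_0)|\ge1-\sqrt{2\Hs}/\tau-o_P(1).
\]
(c) If $\tau^2\le(2-\delta)\Hs$, then every data-based window $\widetilde B$ satisfies
\[
 \inf_{B_0\in\cB}E|\rho(\widetilde B,B_0)|\to0,
\]
even if $\mu_0$ and $\sigma$ are known.\\
(d) Suppose that $s\log(d/s)=o(\Hs)$, as is the case when $s=d$. Then
$M=(1+o_P(1))\max\{\tau,\sqrt{2\Hs}\}$, and in (b) we have $|\rho(\widehat B,B_0)|\to1$ in
probability.
\end{thm}

\begin{rem}\label{remlit}
\citet{HH} and \citet{DSc} maximized local $t$-statistics for one covariate. Sharp
detection boundaries for intervals and rectangles in a fixed dimension are due to
\citet{DS}, \citet{ADH}, \citet{Wal}, \citet{SA}, \citet{KMW} and \citet{DaS}. Terms of
order $d\log\log(1/p)$ occur in the fixed-$d$ expansion of \citet{SA}, where they are of
second order. Lemma~2.1 of \citet{DaS} bounds the number of well separated rectangles of
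volume about $p$ by $K_d\,p^{-1}\{\log(e/p)\}^{d-1}$, with $K_d$ unspecified. Ignoring $K_d$
would suggest the coefficient $2$ in place of $4$ in (\ref{introsel}). So the answer for
growing $d$ cannot be read off from that bound.
\end{rem}

\section{Power against Alternatives with Shrinking Support}\label{power}

\subsection{Tapered Windows}

For $0<a\le1/2$ and $0<y<1$, define the left and right \emph{tapers}
\[
 \omega(\bx)=(1-a)^{\#\{l:\,x_l<y\}}\qquad\text{and}\qquad
 \omega(\bx)=(1-a)^{\#\{l:\,x_l>1-y\}} .
\]
A taper discounts an observation once for each covariate that falls in a tail. It treats
all covariates alike, so nothing has to be learned about which of them the window restricts.

Let $E_A$ denote the average over a box $A=I_1\times\cdots\times I_d$. If the effect is
confined to $\bX\in A$, weighting by $\omega$ multiplies the squared efficacy of a global
statistic by $(E_A\omega)^2/E\omega^2$. We bound this factor for the left taper. The right
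taper is symmetric.

\begin{lem}\label{lemtaper}
Let $|A|\ge e^{-L}$ and $y\le\min(1/2,e^{-L/3})$. Suppose that $N$ of the intervals
$I_1,\dots,I_d$ lie in $[y,1]$, and that $a\le N/(2d)$. Then
\[
 \frac{(E_A\omega)^2}{E\omega^2}\ge e^{aNy-6},\qquad
 \frac{E_A\omega^2}{(E_A\omega)^2}\le e^{a^2dy+1}.
\]
\end{lem}

This explains $\Lambda$. A typical face can be moved by about $1/s$ before the window changes
appreciably. Faces cut to a depth of about $\lambda/s$ therefore have about $\lambda$
distinguishable positions. For such a window a taper raises the squared efficacy from
$p\tau^2$ to about $p\tau^2e^{c\lambda s/d}$. Near the boundary $p\tau^2$ is at least $ps$,
which is $e^{-D}$ when $ps$ is small. So the taper succeeds once $\lambda$ exceeds a multiple
of $dD/s$, and only the smaller values of $\lambda$ call for a search.

\subsection{The Test and Its Optimality}

We use two kinds of regressors $g$, with weights $\pi(g)$.
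\begin{enumerate}
\item For every cell, $g=\psi_{B^-}$, with the weight of the cell.
\item For every cell with $s=0$ and every taper with $y=2^j/d$ and $a=2^{-j'}$, where
$j,j'$ are positive integers, $g$ is $\psi_{B^-}\omega$ scaled so that $Eg^2=1$. Its weight
is $2^{-j-j'}$ times that of the cell.
\end{enumerate}
The weights sum to less than one. Let $T(g)$ be the $t$-statistic for $g$ in the regression
of all $n$ responses on $g$ and $\cL$. The \emph{combined test} rejects if some $T(g)$
exceeds the upper $\alpha\pi(g)$ quantile of its null $t$ distribution. It has level $\alpha$
conditionally on any design. It uses no knowledge of $p$, $s$, $\tau$ or $\sigma$.

Let $R$ be the infimum, over all tests, of the largest Type~I error probability plus the
largest Type~II error probability over $B\in\cB$. Thus $R\to0$ means that the effect can be
detected reliably, and $R\to1$ means that no test improves on guessing. Let $z_\alpha$ be
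the upper $\alpha$ quantile of the standard normal distribution function $\Phi$.

\begin{thm}\label{thmdet}
Fix $0<\delta<1$ and $0<\alpha<1$.\\
(a) Suppose that $p\tau^2\to\infty$, or that $\Lambda\to\infty$ and $\tau^2\ge(2+\delta)\Hd$.
Then the power of the combined test tends to one, and $R\to0$.\\
(b) Suppose that $\tau^2\le(2-\delta)\Hd$, or that $\Lambda$ is bounded. If $p\tau^2\to0$,
then $R\to1$. If $p\tau^2$ is bounded, then $\liminf R>0$.\\
(c) Suppose that $p\Hd\to\infty$ and that $p\tau^2$ is bounded. The maximin power of level
$\alpha$ tests against the windows in $\cB$ with $I_0=[0,1]$ is
\[
 \Phi(\tau\sqrt p-z_\alpha)+o(1).
\]
It is attained by the one-sided $t$-test for $U$ in the regression of all the responses on
$U$ and $\cL$.
\end{thm}

In short, the detection boundary for $\tau^2$ is the smaller of $2\Hd$ and order $1/p$. The
transition is sharp whenever $p\Hd\to0$, because this forces $\Lambda\to\infty$. The
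quantity $\Lambda$ is bounded only when $s$ is of order $d$ and $ps$ is bounded away from
zero. In that case reliable detection is possible if and only if $p\tau^2\to\infty$.

\subsection{Least Favorable Alternatives}

The lower bounds need random windows with two properties. There must be about $e^{\Hd}$
nearly orthogonal choices. There must also be no taper, and no search over a few covariates,
that exposes them. We let most of the restricted covariates make shallow cuts, which supply
the choices. The remaining volume is removed by successively fewer and deeper cuts.

In the next statement each prior is finitely supported on windows in $\cB$ with
$I_0=[0,1]$, and $\rho$ is the correlation of two independent draws. ``Near'' is a
symmetric and reflexive relation on the support. We write $b=\lfloor d/s\rfloor$.

\begin{prop}\label{propprior}
Fix $0<\eps<1/14$. The following hold for large $n$.\\
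(a) There is a prior such that the windows near any given one have probability at most
$e^{-(1-6\eps)\Hs}$, and $0\le\rho\le\exp(-L^\eps)$ for pairs that are not near.\\
(b) Let $\lambda\to\infty$ with $\lambda\le L$, and put $q=\lambda^{1-2\eps}b^{\eps-1}$. There
is a prior with $P(\text{near})\le e^{-(1-6\eps)H(\lambda)}$ such that, for
$0\le\kappa\le3H(\lambda)$,
\[
 E\big(e^{\kappa\rho};\ \text{not near}\big)\le\exp\big(\kappa p\,e^{q+o(1)}\big)+o(1).
\]
(c) If $p\Hd\to\infty$, there is a prior on windows of volume exactly $p$ such that
$Ee^{\kappa\rho}\le e^{\kappa p}+o(1)$ whenever $\kappa\ge0$ and $\kappa p$ is bounded.
\end{prop}

\begin{rem}
Weighted Bonferroni combinations of exact regression tests were studied by \citet{BHL}.
The competition between a scan and a global average is familiar from \citet{ABDL} and
\citet{BI}. \citet{ACHZ} showed that a weighted average can outperform a scan in detecting
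a path. The truncated second moment method used below is standard; see \citet{BI}. The
ingredients particular to the present problem are the taper, the division of windows into
those it exposes and those that are cheap to search, and the prior that matches this
division.
\end{rem}

\section{Examples}\label{examples}

For $s=d$ the theorems give (\ref{introsel}) and (\ref{introdet}). The table shows the
critical value of $\tau^2$ in several ranges, with $0<\beta<1$ fixed.
\begin{center}
\begin{tabular}{lll}
\hline
Dimension $d$ & Locating the window & Detecting the effect\\
\hline
$o(L/\log L)$ & $2L$ & $2L$\\
$cL/\log L$ & $(2+4c)L$ & $(2+4c)L$\\
$p^{-\beta}$ & $4d\log L$ & $4d\log L$\\
$p^{-1}\exp(-L^\beta)$ & $4d\log L$ & $4\beta d\log L$\\
$p^{-1}/L$ & $4d\log L$ & $4d\log\log L$\\
at least $p^{-1}$ & $4d\log L$ & order $1/p$\\
\hline
\end{tabular}
\end{center}
In the first three rows the maximal $t$-statistic is optimal for both purposes. In the last
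three it is still the optimal selector. There, however, the combined test detects effects
that cannot be located and that leave $M$ unchanged to first order.

If $s$ is fixed and $p\log d\to0$, both boundaries are $2\log(1/p)+2s\log d$. Here $d$ may
be much larger than $n$, provided that $\cL$ satisfies (\ref{A}).

\begin{rem}
The results are first order and concern statistical cost only; the searches take time
exponential in $s$. The constants rely on independence of the covariates. We do not treat
the permutation calibration of \citet{SD}, and Theorem~\ref{thmsel}(d) does not determine the
power of an exactly calibrated $M$ below its threshold.
\end{rem}

\section{Appendix}

We take $\mu_0=0$ and $\sigma=1$. This loses nothing, because the $t$-statistics are invariant
and the lower bounds allow both quantities to be known. We pass to subsequences when it is
convenient for a sequence to be either bounded or divergent.

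\subsection{Proof of Proposition \ref{propexp}}

\begin{proof}
(a) Fix $r$ and use the cover from Lemma~\ref{lemcell}. With probability tending to one,
the following hold for all of its cells and pairs of cells:
\begin{itemize}
\item $B^+$ contains at most $Cn|B^-|$ observations;
\item $B^+\setminus B^-$ contains at most $Cn|B^-|/r$ observations;
\item $|v_{B^-}^Tv_{B'^-}-\rho(B^-,B'^-)|\le1/r$.
\end{itemize}
Indeed, $\psi_{B^-}\psi_{B'^-}$ has supremum and second moment at most $C/p$. By Bernstein's
inequality each statement fails with probability at most $2\exp(-cnp/r^2)$, and
$\Hs=o(np)$. On this event (\ref{cellform}) gives $|v_B-v_{B^-}|\le C/\sqrt r$. The same
bound holds for $\psi_B-\psi_{B^-}$ in $L^2$. Since $r$ is arbitrary, (a) follows.

(b) Condition on a design in this event. We use a consequence of Dudley's entropy bound
\citep[Corollary~2.2.8 and Theorem~2.6.4]{VW}: if $\mathcal S$ is a class of index sets of VC
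dimension at most $\nu\ge1$, then
\[
 E\sup_{S\in\mathcal S}\Big|\sum_{i\in S}w_i\xi_i\Big|\le C\Big(\nu\sum_iw_i^2\Big)^{1/2}.
\]
The windows of a cell have VC dimension at most $2(s+1)$. By (\ref{cellform}), $Z(B)$ is a
bounded combination of two such sums, each with $\sum w_i^2\le C$. So the supremum of
$|Z(B)-Z(B^-)|$ over a cell has mean at most $C\sqrt s=o(\sqrt{\Hs})$. This supremum is a
$C/\sqrt r$-Lipschitz function of $\bxi$. Gaussian concentration and a union bound make it
at most $C\sqrt{\Hs/r}$ in all cells, with probability tending to one. A union bound for the
variables $Z(B^-)$, whose variances are at most $1+1/r$, then proves (b).

(c) Let $\Pi_B$ be the projection onto the vectors
$(f(\bX_i)\mathbf 1_B(U_i,\bX_i))_{i\le n}$ with $f\in\cL$. Because $\cL$ contains the
constants,
\begin{equation}\label{tform}
 t(B)=\frac{(v_B-\Pi_Bv_B)^T(\tau v_{B_0}+\bxi)}{|v_B-\Pi_Bv_B|\,\widehat\sigma_B},
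\end{equation}
where $\widehat\sigma_B^2$ is the local residual mean square.

With probability tending to one, no interval of the grid of mesh $n^{-3}$ contains two of the
$U_i$. Each endpoint of $I_0$ can then be moved to an adjacent grid point without changing
the observations in $B$. Since $|I_0|\ge p\ge1/n$, this moves $v_B$ by $O(n^{-3/2})$, which
is negligible because $|\bxi|=O_P(\sqrt n)$. So in bounding $\Pi_Bv_B$ we may take $I_0$ to be
a grid interval.

Given the $\bX_i$, the sides $I_1,\dots,I_d$ select at most $\binom ds(n+1)^{2s}$ sets of
observations. The number of pairs of such a set and a grid interval is therefore at most
$e^Q$, where $Q=C\Hs\log n$. Fix a pair, and condition also on which $U_i$ lie in $I_0$. Then
$\Pi_B$ is a fixed projection of rank at most $k$, and the coordinates of $\sqrt{n|B|}\,v_B$
are independent, centered and bounded by $\sqrt3$. Hoeffding's inequality, applied on a
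$1/2$-net of the unit sphere of the range of $\Pi_B$, gives
$n|B|\,|\Pi_Bv_B|^2\le C(k+Q)$ with probability at least $1-e^{-2Q}$. Given the design,
$(\Pi_Bv_B)^T\bxi$ is normal with variance $|\Pi_Bv_B|^2$. Two union bounds and (\ref{A})
show that, with probability tending to one, for all $B$,
\[
 |\Pi_Bv_B|^2\le\frac{C(k+Q)}{np}=o(1),\qquad
 \{(\Pi_Bv_B)^T\bxi\}^2\le\frac{C(k+Q)Q}{np}=o(\Hs).
\]

By (a) and the bound $\psi_B^2\le3/p$, every window contains at least $np/4$ observations with
probability tending to one. Since $k+Q=o(np)$, chi-square tail bounds give
$\widehat\sigma_B\to1$ uniformly when $\tau=0$. The signal changes the norm of the residual
vector by at most $\tau|v_{B_0}|=o_P(\sqrt{np})$, so the same is true in general. Substitute
these estimates in (\ref{tform}), and use (a) and (b).
\end{proof}

\subsection{Proof of Lemma \ref{lemtaper}}

\begin{proof}
Put $t_l=|I_l\cap[0,y)|/|I_l|$ and $\ell_l=\log(1/|I_l|)$. By convexity of the exponential,
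\[
 t_l\le\min(1,ye^{\ell_l})\le y+\ell_l/\log(1/y).
\]
Hence $\sum_l(t_l-y)_+\le3$. The function $-\log(1-at)$ has derivative at most one on $[0,1]$,
and $N$ of the $t_l$ vanish. Therefore
\[
 -\log E_A\omega=-\sum_l\log(1-at_l)\le(d-N)(ay+a^2y^2)+3 .
\]
Also $-\log E\omega^2\ge d(2a-a^2)y$. So the logarithm of the first ratio is at least
$2aNy-2a^2dy-6\ge aNy-6$. Since $1-t\le(1-at)^2$, the second ratio is
\[
 \prod_l\Big\{1+\frac{a^2t_l(1-t_l)}{(1-at_l)^2}\Big\}
 \le\exp\Big(a^2\sum_lt_l\Big)\le e^{a^2dy+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{propprior}}

For windows with $I_0=[0,1]$ we have $\rho(B,B')=|B\cap B'|/\sqrt{|B||B'|}$. This is a product
over covariates of factors in $[0,1]$. We build priors from independent components on
disjoint sets of covariates, so the norms $\|\rho\|_\nu=(E\rho^\nu)^{1/\nu}$ multiply. Put
$S=s\log(2b)$.

We use the following observation. If $G\ge0$ and $\|G\|_\nu\le\max(x,\nu/\Gamma)$ for all
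integers $\nu\ge1$, then the exponential series and $\nu!\ge(\nu/e)^\nu$ give
\begin{equation}\label{mgf}
 Ee^{\kappa G}\le e^{\kappa x}+\sum_{\nu\ge1}(e\kappa/\Gamma)^\nu .
\end{equation}

The basic component $\cC(m,b',\ell,K)$ uses $m$ groups of $b'$ covariates each. Among the
vectors $f\in\{K+1,\dots,2K\}^m$, keep those whose sum has its most frequent value. There are
at least $K^m/(mK)$ of them. Draw one uniformly and put
\[
 \ell_i=\frac{\ell f_i}{f_1+\cdots+f_m}\in\Big[\frac\ell{2m},\frac{2\ell}m\Big].
\]
In group $i$, independently draw a covariate and an index $j_i\in\{1,\dots,K\}$, both
uniformly. Restrict that covariate to the interval with length $e^{-\ell_i}$ and left
endpoint $(1-e^{-\ell_i})j_i/K$. The volume is exactly $e^{-\ell}$. Two draws are \emph{near}
if they make the same three choices in all but at most $\eps m$ groups.

\begin{lem}\label{lemcomp}
For $0<\eps\le1/2$, the component has these properties.\\
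(i) The draws near a given one have probability at most $mK2^m(b'K^2)^{-(1-\eps)m}$.\\
(ii) If two draws are not near, then $\rho\le\exp\{-\eps\ell/(4K)\}$.\\
(iii) For $\nu\ge1$, with $c$ depending only on $\eps$,
\[
 \|\rho\|_\nu\le\max\big\{\exp(-\ell+\ell b'^{\,\eps-1}),\ \exp(-cm\log(2b')/\nu)\big\}.
\]
\end{lem}

\begin{proof}
There are at least $(b'K^2)^m/(mK)$ equally likely draws, and at most $2^m(b'K^2)^{\eps m}$
are near a given one. This proves (i).

Put $w_i=(\ell_i+\ell_i')/2$. If the chosen covariates in group $i$ differ, the group
contributes the factor $e^{-w_i}$ to $\rho$. If the covariates agree and the lengths differ,
the factor is at most $e^{-|\ell_i-\ell_i'|/2}$. If only the positions differ, it is at most
$\{1-(e^{\ell_i}-1)/K\}_+$. Each of these is at most $e^{-\ell/(4mK)}$, which proves (ii).

For (iii) we may assume $b'\ge2$. Given the lengths,
\[
 E\rho^\nu\le\prod_i\Big\{\frac1{b'}+\Big(1-\frac1{b'}\Big)e^{-\nu w_i}\Big\}
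 =e^{-\nu\ell}\prod_i\Big(1+\frac{e^{\nu w_i}-1}{b'}\Big).
\]
If $2\nu\ell/m\le\eps\log b'$, then $e^{\nu w_i}-1\le\nu w_ib'^{\,\eps}$, and the first bound
follows. Otherwise each factor in braces is at most $1/b'+(1-1/b')b'^{\,-\eps/4}$. This is
less than one and at most $2b'^{\,-\eps/4}$, so it is at most $(2b')^{-c}$.
\end{proof}

The next lemma removes volume while using few covariates and creating almost no extra
correlation.

\begin{lem}\label{lempad}
Let $s\ge L^4$, $z\to\infty$ and $z\le L'\le L$. There is a random box of volume $e^{-L'}$
that restricts $o(s)$ covariates from a fixed reserve of $o(sb)$ covariates, and for which
\[
 \|\rho\|_\nu\le\max\{e^{-L'+o(1)},\ Cz^4\nu/S\}\qquad\text{uniformly in }\nu\ge1.
\]
\end{lem}

\begin{proof}
The numbers $L'/(2^j-1)$, $j\ge1$, decrease to zero by factors of at most three. So we can
write $L'$ as a finite sum of terms $z_j=2^{j-1}z_1$ with $z\le z_1\le3z$. Use the independent
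components
\[
 \cC\big(\lfloor s/z_j^4\rfloor,\ b\lceil z_j^3\rceil,\ z_j,\ 1\big).
\]
Together they restrict $O(s/z^4)$ covariates from a reserve of $O(sb/z)$. By
Lemma~\ref{lemcomp}(iii) with $\eps=1/2$, the norm for component $j$ is at most
\[
 \max\{\exp(-z_j+z_j^{-1/2}),\ Cz_j^4\nu/S\}.
\]
If every norm obeys the first bound, their product is at most $e^{-L'+o(1)}$. Otherwise take
the smallest $j$ that does not. If $j=1$, the product is at most $Cz^4\nu/S$. If $j>1$,
component $j-1$ contributes at most $e^{-z_j/4}$, which absorbs the factor $z_j^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propprior}]
(a) From one group of $b$ covariates choose one uniformly. Restrict it to a uniformly chosen
one of $\lfloor e^{(1-\eps)L}\rfloor$ equal parts of $[0,1]$. If $s\ge2$, add the component
$\cC(s-1,b,\eps L,\lceil L^{1-3\eps}\rceil)$. The volume is at least $p$. Call two draws near
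if their first choices agree and their added components are near.

By Lemma~\ref{lemcomp}(i), a neighborhood has probability at most
$\exp\{-(1-4\eps)\Hs+O(s+\log L)\}$, and $s+\log L=o(\Hs)$. For draws that are not near,
$\rho$ is at most $1/\lfloor e^{(1-\eps)L}\rfloor$ or at most $\exp(-\eps^2L^{3\eps}/8)$.

(b) There are three cases.

\emph{Case 1: $s<L^4$ and $\log b<L^2$.} Use the prior in (a). Here $\kappa=O(L^6)$, so
$\kappa\rho\to0$ uniformly over pairs that are not near.

\emph{Case 2: $s<L^4$ and $\log b\ge L^2$.} Now $H(\lambda)\sim S\sim s\log b$. Use
$\cC(s,b,L,1)$. Lemma~\ref{lemcomp}(i) gives the bound on $P(\text{near})$. Let $G$ equal
$\rho$ for pairs that are not near, and zero otherwise. Then $G\le\zeta=e^{-\eps L/4}$. Note
that
\begin{equation}\label{geo}
 \min(\zeta,e^{-cS/\nu})\le\sqrt\zeta\,e^{-cS/(2\nu)}\le C\sqrt\zeta\,\nu/S .
\end{equation}
So Lemma~\ref{lemcomp}(iii) gives $\|G\|_\nu\le\max(pe^{o(1)},C\sqrt\zeta\,\nu/S)$. Now apply
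(\ref{mgf}).

\emph{Case 3: $s\ge L^4$.} Use the component
\[
 \cC\big(\lfloor(1-\eps)s\rfloor,\ b,\ \lambda^{1-2\eps},\ \lceil\lambda^{1-3\eps}\rceil\big),
\]
and add the box of Lemma~\ref{lempad} with $L'=L-\lambda^{1-2\eps}$ and $z=\log\lambda$. The
resulting window has volume $p$ and lies in $\cB$. Define nearness by the first component
alone. Since $L=o(s)$ and $s=o(H(\lambda))$, Lemma~\ref{lemcomp}(i) gives
\[
 -\log P(\text{near})\ge\{(1-\eps)^2(1-3\eps)-o(1)\}H(\lambda)\ge(1-6\eps)H(\lambda).
\]
Define $G$ as in Case~2, and put $\zeta=\exp(-\eps\lambda^\eps/8)$. The factor of $G$ that
comes from the first component is at most $\zeta$. By Lemma~\ref{lemcomp}(iii) and
(\ref{geo}), its norm is also at most
$\max\{\exp(-\lambda^{1-2\eps}+q),\ C\sqrt\zeta\,\nu/S\}$. Multiplying by the norm in
Lemma~\ref{lempad}, which is at most one, gives
\[
 \|G\|_\nu\le\max\big\{pe^{q+o(1)},\ C\sqrt\zeta\,(\log\lambda)^4\nu/S\big\}.
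\]
Here $\kappa\le CS\log\lambda$ and $\sqrt\zeta\,(\log\lambda)^5\to0$. So (\ref{mgf}) gives the
claim.

(c) We have $\Hd\le L+3S+2s\log D$ and $ps\log D\le C(1+ps)$. Hence $pS\to\infty$. If
$s\ge L^4$, use Lemma~\ref{lempad} with $L'=L$ and $z^4=o(pS)$. If $s<L^4$, then eventually
$\log b\ge L^2$, and we use $\cC(s,b,L,1)$. In both cases
$\|\rho\|_\nu\le\max(pe^{o(1)},\nu/\Gamma)$ with $p\Gamma\to\infty$. Apply (\ref{mgf}) once more.
\end{proof}

\subsection{Proof of Theorem \ref{thmsel}}

The likelihood ratio of window $B$ with respect to $H_0$ is
\[
 W_B=\exp\big(\tau v_B^T\mathbf Y-\tau^2|v_B|^2/2\big),\qquad \mathbf Y=(Y_1,\dots,Y_n)^T .
\]
When $B$ is the true window, $\log W_B=(1+o_P(1))\tau^2/2+O_P(\tau)$. So if $H\to\infty$,
$\tau^2\le(2-\delta)H$ and $\eps<\delta/14$, then uniformly in $B$,
\begin{equation}\label{trunc}
 P_B\big(W_B>e^{(1-7\eps)H}\big)\to0 .
\end{equation}

\begin{proof}
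(a) The upper bound follows from Lemma~\ref{lemcell} and Proposition~\ref{propexp}. For the
lower bound, choose greedily from the prior of Proposition~\ref{propprior}(a) at least
$e^{(1-6\eps)\Hs}$ windows, no two of them near. By Proposition~\ref{propexp}(a), their vectors
$v_B$ have squared distances $2-o_P(1)$. The Sudakov--Fernique comparison with independent
normal variables and Gaussian concentration give
$\max Z(B)\ge(1-o_P(1))\sqrt{2(1-6\eps)\Hs}$. Let $\eps\to0$.

(b) Since $Z(B_0)=O_P(1)$, Proposition~\ref{propexp} gives
\[
 \tau-o_P(\tau)\le t(B_0)\le M\le\tau|\rho(\widehat B,B_0)|+\sqrt{2\Hs}+o_P(\tau).
\]
Together with (a), this proves both assertions.

(c) Draw $B_0$ from the prior of Proposition~\ref{propprior}(a), and fix $\gamma>0$. For a fixed
window $B'$, consider the support points $B$ with $|\rho(B',B)|\ge\gamma$. Suppose $N$ of them
are pairwise not near. The largest eigenvalue of their Gram matrix is at least $N\gamma^2$
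and at most $1+N\exp(-L^\eps)$. So $N\le2/\gamma^2$ for large $n$. The neighborhoods of a
maximal such family cover all the points considered. These points therefore have prior
probability at most $2\gamma^{-2}e^{-(1-6\eps)\Hs}$.

Changing measure to $H_0$, under which the data are independent of $B_0$, and using
(\ref{trunc}), we obtain
\[
 P\big(|\rho(\widetilde B,B_0)|\ge\gamma\big)
 \le o(1)+e^{(1-7\eps)\Hs}\cdot2\gamma^{-2}e^{-(1-6\eps)\Hs}\to0 .
\]

(d) Fix $\gamma>0$ and $r$. We count the cells that contain a window $B$ with
$|\rho(B,B_0)|\ge\gamma$. Let $I_l^0$ be the sides of $B_0$, and put
\[
 \Delta_l=-\log\frac{|I_l\cap I_l^0|}{\sqrt{|I_l||I_l^0|}}\ge0 .
\]
Since $|\rho|\le3\exp(-\sum_l\Delta_l)$, we have $\sum_l\Delta_l=O(1)$. The logarithms of
$|I_l|$ and $|I_l^0|$ differ by at most $2\Delta_l$. The left endpoints differ by at most
$|I_l|+|I_l^0|-2|I_l\cap I_l^0|=O(\Delta_l|I_l|)$. Thus, given
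$\nu_l=\lceil\Delta_l/h\rceil+1$, there are $O(\nu_l^2)$ possible labels for $I_l$.

The $\nu_l$ with $l\in\{0\}\cup J$ have sum $O(s)$. So there are $e^{O(s)}$ possible vectors
$(\nu_l)$, and each has $\prod\nu_l^2=e^{O(s)}$. The number of cells is at most
$\binom dse^{O(s)}=e^{o(\Hs)}$. By Proposition~\ref{propexp}(b), $Z(B)=o_P(\sqrt{\Hs})$
uniformly over these windows.

The maximum of $|t(B)|$ over these windows is therefore $\tau+o_P(\tau+\sqrt{\Hs})$. By the
proof of (a), the supremum of $|Z(B)|$ over the other windows is $(1+o_P(1))\sqrt{2\Hs}$, and
their signal terms are at most $\gamma\tau$. Letting $\gamma\to0$ gives the formula for $M$.
In case (b), with $\gamma$ small, $\widehat B$ belongs to the first family with probability
tending to one. Hence $\tau|\rho(\widehat B,B_0)|\ge\tau-o_P(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmdet}}

We begin with the power of one regressor. Let $B$ be the true window. Suppose that
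$Eg^2=1$, $E(g\mid\bX)=0$ and $\varrho=E(g\psi_B)>0$, and that
\begin{equation}\label{V}
 V=E(g^2\psi_B^2)/\varrho^2\quad\text{satisfies}\quad kV=o(n).
\end{equation}
Let $\mathbf g$ and $\boldsymbol\psi$ be the vectors of sample values of $g$ and $\psi_B$, and
let $\Pi$ be the projection onto the sample values of $\cL$. Then
\[
 T(g)=\frac{\Theta/N_g+Z}{\widehat\sigma},\qquad
 \Theta=\frac\tau n\,\mathbf g^T(\boldsymbol\psi-\Pi\boldsymbol\psi),\qquad
 N_g=\frac{|\mathbf g-\Pi\mathbf g|}{\sqrt n},
\]
where $Z$ is standard normal. Also $\widehat\sigma\to1$ in probability, because
$k+\tau^2=o(n)$.

By Chebyshev's inequality, $\mathbf g^T\boldsymbol\psi=n\varrho(1+o_P(1))$. The diagonal part
of $\mathbf g^T\Pi\boldsymbol\psi$ has absolute value at most
$(k\sum g_i^2\psi_i^2)^{1/2}=o_P(n\varrho)$. Given the $\bX_i$, the off-diagonal part has
second moment at most
\[
 2\sum_{i\ne j}\Pi_{ij}^2E(g_i^2\mid\bX_i)E(\psi_j^2\mid\bX_j)\le\frac6p\sum_iE(g_i^2\mid\bX_i).
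\]
It is therefore $O_P(\sqrt{n/p})$. Since $\tau^2=o(np)$, we conclude that
\begin{equation}\label{Theta}
 \Theta=\tau\varrho(1+o_P(1))+o_P(1).
\end{equation}

We always have $N_g=O_P(1)$, and $N_g\le1+o_P(1)$ if $g^2\le C/p$. A $t$ variable with $\nu$
degrees of freedom exceeds $x>0$ with probability at most $(1+x^2/\nu)^{-\nu/2}$. So when
$\log(1/\pi(g))=o(n)$, the squared critical value for $g$ is at most
$(2+o(1))\log\{1/(\alpha\pi(g))\}$. It follows that the power of the combined test tends to one
if some regressor satisfies (\ref{V}) and one of these conditions:
\begin{enumerate}
\item[(I)] $\tau^2\varrho^2/\log(1/\pi(g))\to\infty$;
\item[(II)] $g^2\le C/p$, $\tau\varrho\to\infty$ and $\tau^2\varrho^2\ge(2+c)\log(1/\pi(g))$.
\end{enumerate}

\begin{proof}[Proof of (a)]
Write $B=I_0\times A$ and $\ell=\log(1/|I_0|)$, so that $|A|\ge pe^\ell$. Let $g_0$ be the
regressor of the cell with $s=0$ that contains $I_0\times[0,1]^d$. Choose its resolution to be a
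constant large enough that its correlation with $\psi_{I_0\times[0,1]^d}$ is at least $1/2$. By
(\ref{code}), $\log(1/\pi(g_0))=O(1+\ell)$. For $g$ proportional to $g_0\omega$, independence of
$U$ and $\bX$ gives
\begin{equation}\label{soft}
 \varrho^2\ge\frac{pe^\ell}4\,\frac{(E_A\omega)^2}{E\omega^2},\qquad
 V\le\frac{12}p\,\frac{E_A\omega^2}{(E_A\omega)^2}.
\end{equation}
If $p\tau^2\to\infty$, take $\omega=1$. Then $g_0$ satisfies (\ref{V}) and (I).

We may now assume that $p\tau^2$ is bounded, $\Lambda\to\infty$ and $\tau^2\ge(2+\delta)\Hd$.
Since $\Hd\ge2s\log\Lambda$, we have $ps\to0$, and so $D=\log\{1/(ps)\}\to\infty$. Take a cell of
$B$ with $r$ fixed and so large that $(2+\delta)\rho(B,B^-)^2\ge2+\delta/2$. If
\begin{equation}\label{light}
 F\le\log\Lambda+O(1),
\end{equation}
then $\psi_{B^-}$ satisfies (\ref{V}) and, by Lemma~\ref{lemcell}, condition (II). Condition
(\ref{light}) always holds when $\Lambda\ge L/2$. So assume $\Lambda<L/2$. Then $\Lambda=dD/s$
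and $s=e^{L-D}\ge e^{L/2}$.

Put $\gamma=\min(1/2,\sqrt{\eta/2})$. Choose $y_0$ of the form $2^j/d$ with
\[
 4\Lambda/(\gamma s)\le y_0<8\Lambda/(\gamma s),
\]
and put $y_i=4^iy_0$. Let $u_l$ and $u_l'$ be the lengths that $I_l$ cuts from the left and
right ends of $[0,1]$. Let $N_i$ count the $l\ge1$ with $u_l\ge y_i$, and define $N_i'$ in the
same way from the $u_l'$.

\emph{Case 1: $\max(N_i,N_i')\le s(3/4)^i$ for all $i\ge0$.} We verify (\ref{light}). If
$l\in J$ and $|I_l|\ge1/2$, then $\log(1/|I_l|)\le2(u_l+u_l')$. Hence
\[
 \log(i_l+2)\le\log\Lambda+O(1)+\log_+(u_l/y_0)+\log_+(u_l'/y_0).
\]
The last two terms sum over $l$ to at most $(\log4)\sum_i(N_i+N_i')=O(s)$. At most $2L+1$
indices remain, including $l=0$. Their total contribution is $O(L\log(sL))=o(s)$. This proves
(\ref{light}).

\emph{Case 2: one of the inequalities fails.} By symmetry, suppose that $N=N_i>s(3/4)^i$. Put
$y=y_i$. The volume constraint gives $Ny\le L$. Therefore $3^i\le L$, and
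$y\le L^2/s\le e^{-L/3}$ for large $n$. Use the left taper with this $y$, and with $a$ a power of
two in $(\gamma N/(2d),\gamma N/d]$. Then
\[
 a^2dy\le\gamma^2Ny\le\eta L/2,\qquad
 aNy\ge\frac{\gamma N^2y}{2d}\ge2(9/4)^iD .
\]
By Lemma~\ref{lemtaper} and (\ref{soft}), $V\le Ce^{\eta L/2}/p\le C\Hs^\eta/p$. So (\ref{V})
follows from (\ref{A}). Since $\tau^2\ge s\log(ed/s)$ and $ps=e^{-D}$, we also obtain
\[
 \tau^2\varrho^2\ge c\log(ed/s)\exp(\ell+2^iD).
\]
The values of $dy$ and $a$ show that
\[
 \log(1/\pi(g))=O\big(\ell+i+\log(ed/s)+\log D\big).
\]
Because $D\to\infty$, condition (I) holds.

Thus the power tends to one for every fixed $\alpha$, and hence $R\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
For windows with $I_0=[0,1]$ we have $0\le\psi_B\psi_{B'}\le3/p$. Writing $E_0$ for expectation
under $H_0$, and using $e^x\le1+xe^x$, we get
\begin{equation}\label{cross}
 E_0(W_BW_{B'})=\big\{E\exp(\tau^2\psi_B\psi_{B'}/n)\big\}^n\le e^{\kappa\rho(B,B')},
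\end{equation}
where $\kappa=\tau^2e^{3\tau^2/(np)}\sim\tau^2$.

Suppose that $\lambda\to\infty$, $\lambda\le L$ and $\tau^2\le(2-\delta)H(\lambda)$. Fix
$\eps<\delta/14$, and take the prior of Proposition~\ref{propprior}(b). Let $\widetilde W$ be the
prior average of $W_B\mathbf 1\{W_B\le e^{(1-7\eps)H(\lambda)}\}$. By (\ref{trunc}),
$E_0\widetilde W\to1$. Near pairs contribute at most
$e^{(1-7\eps)H(\lambda)}P(\text{near})=o(1)$ to $E_0\widetilde W^2$. Applying (\ref{cross}) to the
other pairs gives
\[
 E_0\widetilde W^2\le\exp(2p\tau^2e^q)+o(1).
\]
By the Cauchy--Schwarz inequality, a test of size $\alpha'$ has average power at most
\begin{equation}\label{avpow}
 \min\Big\{\alpha'+\big({\rm Var}_0\widetilde W\big)^{1/2},\
 \big(\alpha'E_0\widetilde W^2\big)^{1/2}\Big\}+o(1).
\end{equation}
Thus $R\to1$ if $p\tau^2e^q\to0$, and $\liminf R>0$ if $p\tau^2e^q$ is bounded.

If $\Lambda\to\infty$, take $\lambda=\Lambda$. Since $\Lambda\le2bD$, we have
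$q\le2D^{1-2\eps}b^{-\eps}$. When $q$ is bounded, both assertions follow at once. When
$q\to\infty$, we have $D\to\infty$, $q=o(D)$ and $\log b=O(\log D)$. Then
\[
 p\tau^2\le2p\Hd\le2Le^{-L}+O(e^{-D}\log D),
\]
and $p\tau^2e^q\to0$ because $D\le L$.

If $\Lambda$ is bounded, then $ps$ is bounded away from zero. So $\tau^2=O(s)=o(H(\lambda))$ for
every $\lambda\to\infty$. Also $q\le\lambda$. If $p\tau^2\to0$, let $\lambda$ grow so slowly that
$p\tau^2e^\lambda\to0$. If $p\tau^2$ is bounded and a sequence of tests has sizes $\alpha'\to0$,
let $\lambda$ grow so slowly that $\alpha'\exp(2p\tau^2e^\lambda)\to0$. By (\ref{avpow}) the
average power of these tests tends to zero. Hence $R$ cannot tend to zero along any
subsequence.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\overline W$ be the average of $W_B$ under the prior of Proposition~\ref{propprior}(c). Let
$W_*$ be the likelihood ratio for the global linear effect
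$n^{-1/2}\tau\sqrt p\,\phi_{[0,1]}(U)$. The calculation in (\ref{cross}) shows that
$E_0\overline W^2$ and $E_0W_*^2$ are both at most $e^{p\tau^2}+o(1)$. Each window in the support
has $E(\psi_B\phi_{[0,1]})=\sqrt p$, so Jensen's inequality gives
$E_0(\overline WW_*)\ge e^{p\tau^2}$. Therefore
\[
 E_0(\overline W-W_*)^2\to0 .
\]
The average power of any test is thus within $o(1)$ of its power against the global linear
effect. Under $H_0$, $\log W_*=\tau\sqrt p\,Z-p\tau^2/2+o_P(1)$ with $Z$ standard normal. By the
Neyman--Pearson lemma, that power is at most $\Phi(\tau\sqrt p-z_\alpha)+o(1)$.

Conversely, take $g=\phi_{[0,1]}$ and any $B\in\cB$ with $I_0=[0,1]$. Then
$\varrho=|B|^{1/2}\ge\sqrt p$ and $V\le3/p$. Also $N_g\to1$ in probability, because
$E|\Pi\mathbf g|^2\le k$. By (\ref{Theta}), the ordinary $t$-test has power at least
$\Phi(\tau\sqrt p-z_\alpha)-o(1)$.
\end{proof}

\begin{thebibliography}{99}

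\bibitem[Addario-Berry et~al.(2010)]{ABDL}
Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010).
On combinatorial testing problems. \emph{Ann. Statist.} 38.

\bibitem[Arias-Castro et~al.(2008)]{ACHZ}
Arias-Castro, E., Cand\`es, E.~J., Helgason, H. and Zeitouni, O. (2008).
Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.

\bibitem[Arias-Castro et~al.(2005)]{ADH}
Arias-Castro, E., Donoho, D.~L. and Huo, X. (2005).
Near-optimal detection of geometric objects by fast multiscale methods.
\emph{IEEE Trans. Inform. Theory} 51.

\bibitem[Baraud et~al.(2003)]{BHL}
Baraud, Y., Huet, S. and Laurent, B. (2003).
Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} 31.

\bibitem[Butucea and Ingster(2013)]{BI}
Butucea, C. and Ingster, Yu.~I. (2013).
Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19.

\bibitem[Datta and Sen(2018)]{DaS}
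Datta, P. and Sen, B. (2018).
Optimal inference with a multidimensional multiscale statistic. arXiv:1806.02194.

\bibitem[Doksum and Schafer(2006)]{DSc}
Doksum, K.~A. and Schafer, C.~M. (2006).
Powerful choices: tuning parameter selection based on power.
In \emph{Frontiers in Statistics}. Imperial College Press.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS}
D\"umbgen, L. and Spokoiny, V.~G. (2001).
Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

\bibitem[Hall and Heckman(2000)]{HH}
Hall, P. and Heckman, N.~E. (2000).
Testing for monotonicity of a regression mean by calibrating for linear functions.
\emph{Ann. Statist.} 28.

\bibitem[K\"onig et~al.(2020)]{KMW}
K\"onig, C., Munk, A. and Werner, F. (2020).
Multidimensional multiscale scanning in exponential families: limit theory and statistical
consequences. \emph{Ann. Statist.} 48.

\bibitem[Schafer and Doksum(2006)]{SD}
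Schafer, C.~M. and Doksum, K.~A. (2006).
Selecting local models in multiple regression by maximizing power. arXiv:math/0612248.

\bibitem[Sharpnack and Arias-Castro(2016)]{SA}
Sharpnack, J. and Arias-Castro, E. (2016).
Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Statist.} 10.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Walther(2010)]{Wal}
Walther, G. (2010).
Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38.

\end{thebibliography}

\end{document}
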